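# Sample Amplification against an Informed Verifier: Impossible even when Learning is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier turns $n$ draws from an unknown distribution into $m\ge n$ points that pass for independent draws, even to a verifier who knows the distribution. Axelrod, Garg, Sharan and Valiant showed that this can be much easier than learning. They asked what happens when the verifier also sees $s$ random points of the amplifier's input.

We prove a structure theorem for arbitrary classes. If amplification survives the leak, then the local score functions at every member of the class lie near a linear space of dimension $o(n/s)$, outside an event of probability $o(1/s)$. For local models this condition is also sufficient.

It follows that for every convex class with bounded likelihood ratios, surviving one leaked point requires enough data to learn. That much data is far from sufficient, however. Gaussians with a one-sparse mean in $\mathbb R^d$ can be learned from $O(\log d)$ samples, but need $\Omega(d)$ to survive one leak. A class of two-component Gaussian mixtures can be learned from $O(d\log d)$ samples, but needs $e^{\sqrt d}$. We also find the exact threshold for a broad family of constrained Gaussian models, where it is given by a Kolmogorov width, and for $\beta$-smooth densities on $[0,1]^d$, where it is $s=o(n^{1-d/(2\beta)})$.

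## 1 Learning, Leaking, and Sample Amplification

Suppose a procedure turns $n$ samples into a dataset, at least as large, that no test can tell from real data. What must be true of the class of distributions if this is to remain so after the tester is shown a few of the original samples?

Axelrod, Garg, Sharan and Valiant [1] introduced sample amplification. They showed that a $d$-dimensional Gaussian with unknown mean can be amplified from about $\sqrt d$ samples, although learning it takes about $d$. Their verifier knows nothing about the amplifier's input, and they observed that revealing the whole input turns the problem into learning. Their first open question concerns the case in between, where the verifier sees a random subsample.

One might expect the answer to be governed by the difficulty of learning. We show that it is governed by a different quantity, the linear dimension of the directions in which the distribution can be perturbed. The two agree for an unconstrained Gaussian mean, but in general they are exponentially far apart. Sparsity, for example, does not help the amplifier at all.

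The question also has a practical reading. To fool this verifier, a synthetic dataset must look real and must not reveal whether a given point was used to produce it. Our results describe when both goals can be met without shrinking the dataset.

### 1.1 Formal Problem Definition

All domains are standard Borel spaces, and logarithms are natural. Let $X=(X_1,\dots,X_n)\sim P^n$. Let $S$ be a uniformly random sequence of $s$ distinct indices, independent of everything else and hidden from the amplifier. We write $X_S$ for the corresponding points.

**Definition 1.** For a class $\mathcal C$, the error of $(n,m)$ amplification with $s$ leaks is
$$\mathrm{err}_{\mathcal C}(n,m,s)=\inf_f\ \sup_{P\in\mathcal C}\ D_{TV}\big((X_S,f(X)),\,P^{s+m}\big).$$
The infimum is over randomized maps from $n$ points to $m$ points.

The case $s=0$ is the problem of [1]. When $s=n$, the output must look like $P^m$ conditionally on the training set, which is learning.

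**Fact 1.** For $m\ge n$,
$$\max\{\mathrm{err}(n,m,0),\ \mathrm{err}(n,n,s)\}\ \le\ \mathrm{err}(n,m,s)\ \le\ \mathrm{err}(n,m,0)+\mathrm{err}(n,n,s).$$

For the first inequality, discard coordinates. For the second, run an $(n,n)$ amplifier that withstands the leak, and pass its output to an ordinary amplifier.

Thus either the leak prevents us from producing even $n$ points, or it costs essentially nothing. We say that a sequence of classes $\mathcal C_n$ *tolerates* $s_n\ge1$ leaks if $\mathrm{err}_{\mathcal C_n}(n,n,s_n)\to0$. Our task is to decide when this happens.

For comparison, we recall that ordinary amplification is often very easy [2, 5].

**Fact 2.** If $\chi^2(Q\|P)\le B$ for some $Q$ and all $P\in\mathcal C$, then $\mathrm{err}(n,m,0)\le\frac12(m-n)\sqrt{B/n}$.

Indeed, insert one draw from $Q$ at a random position among $N$ draws from $P$. The result has density $\frac1{N+1}\sum_i\frac{dQ}{dP}(x_i)$ relative to $P^{N+1}$, and this density has variance at most $B/(N+1)$. Now repeat $m-n$ times.

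The next example shows that tolerating a leak does not always require learning.

**Example 1.** On $\{\pm1\}^N$, let $P_j$ have independent coordinates, all unbiased except that coordinate $j$ has mean $1/2$. By Fano's inequality, learning this class takes $\Omega(\log N)$ samples. Nevertheless $\mathrm{err}(n,n,1)=O(n^{-1/2})$, uniformly in $N$.

To see this, process the $N$ columns of the data independently. Let $b$ be the mass function of a sum of $n$ fair signs. Since $b(u-2)/b(u)=(n+u)/(n-u+2)$, for large $n$ we have $b(u-4)\ge2b(u)$ whenever $u>n/4$. If a column has sum $u$ with $|u|>n/4$, set $v=|u|-4$. Otherwise draw $v$ with probability proportional to $b(v)-2b(v+4)\mathbf 1\{v+4>n/4\}$. Output a uniformly random column with sum $v$.

For an unbiased column, the output is exactly uniform. It depends only on $|u|$, so it is also independent of the leaked bit. For the biased column, $u>n/4$ except with exponentially small probability. Shifting the binomial sum by a constant and conditioning on one bit cost $O(n^{-1/2})$.

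### 1.2 Summary of Results

For functions, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(Q)$. Fix $1\le s\le n$.

**Definition 2.** Let $Q\in\mathcal C$. A function $\phi$ is a *$(\tau,L)$-direction of $\mathcal C$ at $Q$* if
$$\mathbb E_Q\phi=0,\qquad \mathbb E_Q\phi^2=1,\qquad \mathbb E_Q\phi^4\le Ln,\qquad (1+\tau\phi/\sqrt n)\,Q\in\mathcal C .$$
A set $\mathcal F\subseteq L^2(Q)$ is *$\gamma$-flat* if there are a subspace $V$ and an event $A$ with
$$\dim V\le\frac{\gamma n}{s},\qquad Q(A)\le\frac\gamma s,\qquad \operatorname{dist}(\phi\mathbf 1_{A^c},V)\le\gamma\quad\text{for all }\phi\in\mathcal F.$$

The two parts of flatness correspond to two ways of escaping the verifier. The amplifier can retain a few linear statistics, and it can copy points so rare that the leak will miss them. Our main theorem says that, locally, no other strategy does better.

**Theorem 1.**

(a) *For every $\gamma\in(0,1)$ and $L\ge1$ there is $\tau_0\in(0,1]$, and for every $\tau\in(0,\tau_0]$ there is $\epsilon=\epsilon(\gamma,L,\tau)>0$, with the following property. If $\mathcal C$ is any class with $\mathrm{err}_{\mathcal C}(n,n,s)<\epsilon$, then at every $Q\in\mathcal C$ the set of $(\tau,L)$-directions is $\gamma$-flat.*

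(b) *Let $\gamma\le1/2$, and let $\mathcal F$ be a $\gamma$-flat set of mean-zero unit vectors in $L^2(Q)$, each with $\|\phi\|_\infty\le\gamma\sqrt n$. Then the local model*
$$\mathcal C(Q,\mathcal F)=\{(1+t\phi/\sqrt n)Q:\ \phi\in\mathcal F,\ 0\le t\le1\}$$
*has $\mathrm{err}(n,n,s)=O\big(\sqrt{\gamma\log(1/\gamma)}\big)$.*

*In particular, if $\sup_{\phi\in\mathcal F_n}\|\phi\|_\infty=o(\sqrt n)$, then $\mathcal C(Q_n,\mathcal F_n)$ tolerates $s_n$ leaks if and only if $\mathcal F_n$ is $o(1)$-flat.*

The class in Example 1 has no directions, because its members are far apart. If the bias may instead take any value in $[0,1/2]$, the $N$ coordinates become orthonormal directions. One leak then forces $n=\Omega(N)$.

Our remaining results concern whole classes. The first says that, under convexity, a single leaked point removes the gap between amplifying and learning. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

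**Theorem 2.** *For every $B\ge1$ and $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds. Let $\mathcal C$ be convex, with $dP/dQ\le B$ for all $P,Q\in\mathcal C$. If $\mathrm{err}_{\mathcal C}(n,n,s)<\epsilon$, then some estimator $\hat P$ based on $n$ samples satisfies*
$$\sup_{P\in\mathcal C}\mathbb E\,H^2(\hat P,P)\le\delta/s .$$

Without a leak, Fact 2 amplifies every such class from $O(B)$ samples, however hard it is to learn. Example 1 shows that convexity cannot be dropped.

Next we consider $\{N(\theta,I):\theta\in\Theta\}$ for $\Theta\subseteq\mathbb R^d$. Let $k_\Theta(r)$ be the least dimension of a subspace that comes within distance $r$ of every point of $\Theta$. This is the inverse function of the Kolmogorov width. Call $\Theta$ *solid* if $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$. Sparse vectors, $\ell_p$ balls, axis-aligned ellipsoids and Besov bodies are all solid.

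**Theorem 3.** *Let $\gamma\in(0,1)$. For any $\Theta$, if $k_\Theta(\gamma/\sqrt n)\le\gamma n/s$, then $\mathrm{err}(n,n,s)\le2\sqrt\gamma$.*

*Conversely, suppose that $\Theta$ is solid, or is the unit ball of a norm with type-2 constant at most $\kappa$. There is $\epsilon>0$, depending only on $\gamma$ and in the second case on $\kappa$, such that $\mathrm{err}(n,n,s)<\epsilon$ implies $k_\Theta(\gamma/\sqrt n)\le\gamma n/s$.*

For $r$-sparse means we have $k_\Theta\equiv d$, whatever the value of $r\ge1$. These classes therefore tolerate $s$ leaks exactly when $sd=o(n)$. For $r=1$, learning takes only $O(\log d)$ samples.

For nonparametric classes the gap can be infinite. Let $\mathcal H_{\beta,d}$ be the class of densities $p$ on $[0,1]^d$ with Hölder norm $\|\log p\|_{C^\beta}\le1$, where $\beta=1$ means Lipschitz.

**Theorem 4.** *Fix $\beta>0$ and $d$. The class $\mathcal H_{\beta,d}$ tolerates $s_n$ leaks if and only if $s_n=o(n^{1-d/(2\beta)})$.*

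Every $\mathcal H_{\beta,d}$ can be learned, and can be amplified when there is no leak. Yet for $\beta\le d/2$, one leaked point keeps the error bounded away from zero at all sample sizes.

Finally, the gap is exponential even for a class with only $d+1$ parameters. Let
$$\mathcal M_d=\{(1-w)N(0,I)+wN(\mu,I):\ 0\le w\le1,\ \mu\in\mathbb R^d,\ \|\mu\|\le d^{1/4}\}.$$

**Theorem 5.** *There is $\epsilon>0$ such that $\mathrm{err}_{\mathcal M_d}(n,n,1)\ge\epsilon$ for all sufficiently large $d$ and all $n\le e^{\sqrt d}$.*

At any fixed accuracy, $\mathcal M_d$ has a total variation net of size $e^{O(d\log d)}$. So $O(d\log d)$ samples suffice to learn it, and hence to amplify it by one point when there is no leak.

### 1.3 Open Directions

**From local to global.** Theorem 1(a) holds for every class, but part (b) covers only local models. Theorems 3 and 4 obtain global converses by using further structure. We do not have a global criterion for arbitrary classes.

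> *What geometric quantity determines the number of leaks tolerated by an arbitrary convex class?*

**Larger errors.** Our lower bounds rule out error below a small constant, whereas [1] uses the constant $1/3$. The device in Example 1 might help when the permitted error is large.

> *Can Gaussians with a one-sparse mean be amplified from $o(d)$ samples, with one leak, at error $1/3$?*

### 1.4 Related Work

The closest work is [1], which poses the question, and its sequel [2], which treats exponential families, sparse Gaussians and the connection to $\chi^2$ estimation. Without leaks, the amplification error is the deficiency studied by Le Cam [3], Mammen [4] and Wiklund [5]. Recent work relates amplification to quantum cloning [6] and applies it to data-dependent estimation [7]. The amplification guarantees in these papers concern the case $s=0$.

Our verifier performs a tracing attack, in the tradition of [8, 9] and of the score attack [10]. Those attacks exploit the accuracy of an estimator. Ours uses fidelity in total variation at perturbations too small to estimate, which is why it applies to classes that are easy to learn. Bounding the information retained about score directions is familiar from communication-constrained inference [11, 12]. Nikolov and Tang [13] show, in a similar spirit, that unbiasedness makes Gaussian noise essentially optimal for private mean estimation. The class in Example 1 is Shamir's hide-and-seek problem [14], and the near-orthogonality of mixture scores goes back to Hartigan [15].

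Our amplifiers resample given a noisy summary. This idea comes from approximate co-sufficient sampling [16], and Awan and Cai [17] use related ideas to produce synthetic data for regular parametric models. Cheu and Nayak [18] study the generation of multiple samples under differential privacy.

## 2 Algorithms and Proof Overview

**Algorithm and Upper Bounds.** All our upper bounds use one procedure. It is specified by a reference distribution $Q$ and a randomized summary $T$.

> **Algorithm 1 (Summarize and Resample).**
> 1. Compute the summary $T$ of the input $X$.
> 2. Output a draw $Y$ from the conditional law of a $Q^n$ sample given that its summary equals $T$.

If the summary is nearly sufficient, then $Y$ has nearly the right law. If the summary carries $o(n/s)$ nats about $X$, then it is nearly independent of $X_S$.

**Lower Bound.** The proof has three steps.

First, fix a direction $\phi$ and let $u(x)=n^{-1/2}\sum_i\phi(x_i)$. When the input law is tilted along $\phi$, the output law must tilt in the same way. To first order, this forces $u(X)$ and $u(Y)$ to have covariance close to $1$. Both have variance about $1$, so $u(Y)\approx u(X)$. The amplifier must therefore reproduce the sampling noise of its input in every direction.

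Second, consider a distribution over directions that is not concentrated near a small subspace or on a rare event. The leaked points contribute to the noise in all these directions. The verifier detects this by correlating their scores with those of the output. The main difficulty is to show that the correlation cannot be carried by a few training points, which the leak would miss.

Third, a minimax argument produces one subspace and one event that work for all directions.

## 3 Proofs: Arbitrary Classes

### 3.1 Upper Bound

By the triangle inequality, the error of Algorithm 1 at $P$ is at most
$$D_{TV}\big((X_S,T),\,P^s\otimes\mathcal L(T)\big)+D_{TV}(Y,P^n).\tag{1}$$
We call these the *leak term* and the *fidelity term*. We use the following form of Han's inequality.

**Lemma 1.** *If $X_1,\dots,X_n$ are independent and $S$ is independent of $(X,T)$, then $I(X_S;T\mid S)\le\frac snI(X;T)$.*

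*Proof.* Take a uniformly random ordering $\pi$. By independence,
$$I(X_{\pi_j};T\mid X_{\pi_1},\dots,X_{\pi_{j-1}},\pi)=I(X_{\pi_j};T,X_{\pi_1},\dots,X_{\pi_{j-1}}\mid\pi).$$
The right side is nondecreasing in $j$. The first $s$ terms sum to $I(X_S;T\mid S)$, and all $n$ terms sum to $I(X;T)$. ∎

By Pinsker's inequality, the leak term is at most $\sqrt{sI(X;T)/(2n)}$. We also use the Gaussian channel bound: for $Z\sim N(0,I)$ independent of $X$,
$$I(X;\,v(X)+Z)\le\tfrac12\sum_j\log\big(1+\operatorname{Var}v_j(X)\big).\tag{2}$$

*Proof of Theorem 1(b).* Let $V$ and $A$ witness flatness, and let $e=(e_1,\dots,e_k)$ be an orthonormal basis of $V$. Use the summary $T=(T_1,T_2)$, where
$$T_1=n^{-1/2}\sum_ie(X_i)+\gamma Z,\qquad T_2=\{(i,X_i):X_i\in A\}.$$
Fix $P=(1+h)Q$ with $h=t\phi/\sqrt n$. Note that $|h|\le\gamma\le1/2$.

*Leak term.* The $X_i$ remain independent given $T_2$, and $T_2$ is a function of $X$. Lemma 1 and (2) therefore give
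$$I(X_S;T_1\mid T_2,S)\le\frac snI(X;T_1\mid T_2)\le\frac snI(X;T_1)\le\frac\gamma2\log(1+2/\gamma^2).$$
Let $X'$ be drawn from the law of $X$ given $T_2$, conditionally independently of $T_1$. By Pinsker's inequality, $(X_S,T)$ is within $O(\sqrt{\gamma\log(1/\gamma)})$ of $(X'_S,T)$.

We can couple $X'_S$ to a $P^s$ sample independent of $T$. The two agree unless $S$ contains an index listed in $T_2$ or the independent sample meets $A$. This has probability at most $2sP(A)\le3\gamma$.

*Fidelity term.* Let $\Lambda=\prod_i(1+h(X_i))$, and take expectations with $X\sim Q^n$. Compare laws with the joint law of $(X,T)$ under $Q^n$. When the input is drawn from $P^n$, the pair $(X,T)$ has relative density $\Lambda$, and $(Y,T)$ has relative density $\mathbb E[\Lambda\mid T]$. Hence, for any bounded function $F$,
$$D_{TV}(Y,P^n)\le\tfrac12\mathbb E\big|\Lambda-\mathbb E[\Lambda\mid T]\big|\le\mathbb E|\Lambda-F(T)|.$$

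Since $|\log(1+h)-h|\le\gamma|h|$, flatness lets us write
$$\log(1+h)=h\mathbf 1_A+t\langle c,e\rangle/\sqrt n+r,\qquad\|c\|\le1,\quad\|r\|\le2\gamma/\sqrt n.$$
Thus $\log\Lambda=\ell(T)+\Delta$ for some function $\ell$, where
$$\Delta=\sum_i(r(X_i)-\mathbb Er)-t\gamma\langle c,Z\rangle,\qquad\mathbb E\Delta^2\le5\gamma^2.$$
Take $F=\min(\exp\ell,K)$ with $K=\gamma^{-1/2}$. The map $x\mapsto\min(\exp x,K)$ is $K$-Lipschitz, and $\mathbb E\Lambda^2\le(1+1/n)^n<3$. Therefore
$$\mathbb E|\Lambda-F|\le\frac{\mathbb E\Lambda^2}{4K}+\sqrt5\,K\gamma\le3\sqrt\gamma .\qquad∎$$

### 3.2 Lower Bound

Fix an $(n,n)$ amplifier with error at most $\epsilon$ against $s$ leaks, and fix $Q\in\mathcal C$. Unless we say otherwise, $X\sim Q^n$ and $Y$ is the amplifier's output. Write $[x]_M$ for $x$ clipped to $[-M,M]$.

**Lemma 2.** *Let $\phi$ be a $(\tau,L)$-direction at $Q$, with $\tau\le1\le L$. Put $u(x)=n^{-1/2}\sum_i\phi(x_i)$ and $g=[u]_M$. Then*
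$$\mathbb E\big(u(X)-g(Y)\big)^2\le\eta^2:=\frac{L}{4M^2}+4M\tau+\frac{8M\epsilon}{\tau}+M^2\epsilon .$$

*Proof.* Let $\Lambda=\prod_i(1+\tau\phi(X_i)/\sqrt n)$, and write $\Lambda=1+\tau u(X)+r$. The products $\prod_{i\in J}\phi(X_i)$, for $J\subseteq[n]$, are orthonormal. Hence
$$\mathbb Er^2=(1+\tau^2/n)^n-1-\tau^2\le\tau^4.$$

Put $D=g(Y)-g(X)$. The amplifier's guarantee at $Q$ gives $|\mathbb ED|\le2M\epsilon$. Its guarantee at $(1+\tau\phi/\sqrt n)Q$ gives $|\mathbb E\Lambda D|\le2M\epsilon$. Also $|\mathbb E\,rD|\le2M\tau^2$. Together these yield
$$|\mathbb E\,u(X)D|\le4M\epsilon/\tau+2M\tau .$$
The guarantee at $Q$ also gives $\mathbb Eg(Y)^2\le\mathbb Eg(X)^2+M^2\epsilon$. Expanding the square,
$$\mathbb E(u(X)-g(Y))^2\le\mathbb E(u(X)-g(X))^2+8M\epsilon/\tau+4M\tau+M^2\epsilon .$$
Finally, $|u-g|\le u^2/(4M)$ and $\mathbb Eu(X)^4\le3+L\le4L$. ∎

The next lemma constructs the verifier.

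**Lemma 3.** *For every $\alpha\in(0,1)$ and $L\ge1$, and all sufficiently small $\tau$, there is $\epsilon=\epsilon(\alpha,L,\tau)>0$ for which the following holds. Let $\phi_1,\dots,\phi_N$ be $(\tau,L)$-directions at $Q$, and let $\mu$ be a probability vector. Then there are a subspace $V$ and an event $A$ with*
$$\dim V\le\frac{\alpha n}s,\qquad Q(A)\le\frac\alpha s,\qquad\sum_j\mu_j\operatorname{dist}^2(\phi_j\mathbf 1_{A^c},V)\le\alpha .$$

*Proof.* **Step 1: the choice of $A$ and $V$.** Let $\Phi(x)=(\sqrt{\mu_j}\,\phi_j(x))_j\in\mathbb R^N$. Then $\mathbb E\Phi=0$ and $\mathbb E|\Phi|^2=1$, where $|\cdot|$ is the Euclidean norm. Set
$$A=\{|\Phi|^2>s/\alpha\},\qquad\Sigma=\mathbb E[\Phi\Phi^{\top}\mathbf 1_{A^c}],\qquad\lambda=\frac{s}{\alpha n}.$$
By Markov's inequality, $Q(A)\le\alpha/s$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda$. Since $\operatorname{tr}\Sigma\le1$, the rank of $I-\Pi$ is at most $\alpha n/s$. Let $V$ be the span of the coordinate functions of $(I-\Pi)\Phi\mathbf 1_{A^c}$. The sum in the lemma is then at most
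$$\rho:=\mathbb E|\Pi\Phi\mathbf 1_{A^c}|^2 .$$
It remains to show that $\rho\le\alpha$.

**Step 2: the test statistic.** Let $\Psi=\Pi\Phi\mathbf 1_{A^c}-\mathbb E[\Pi\Phi\mathbf 1_{A^c}]$. Then
$$\operatorname{Cov}\Psi\preceq\lambda I,\qquad\mathbb E|\Psi|^2\le1,\qquad|\Psi|^2\le4s/\alpha,\qquad\mathbb E\langle\Psi,\Phi\rangle=\rho .$$
Let $g_j$ be the function that Lemma 2 associates with $\phi_j$. Define
$$W=\frac1{\sqrt s}\sum_{i\in S}\Psi(X_i),\qquad U=\frac1{\sqrt n}\sum_{i=1}^n\Phi(X_i),\qquad G=(\sqrt{\mu_j}\,g_j(Y))_j .$$
By Lemma 2, $\mathbb E|U-G|^2\le\eta^2$. Set
$$\xi=\sqrt{n/s}\,\langle W,G\rangle,\qquad\xi_0=\sqrt{n/s}\,\langle W,U\rangle .$$
The verifier can compute $\xi$ from $(X_S,Y)$. Let $\xi_*$ be the same statistic evaluated on a draw from $Q^{s+n}$. For such a draw, $W$ and $G$ are independent and $\mathbb E|G|^2\le1$. So
$$\mathbb E\xi_*=0,\qquad\mathbb E\xi_*^2\le\lambda n/s=1/\alpha .$$

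**Step 3: the mean and tails of $\xi_0$.** Write $\sqrt{n/s}\,U=U_{\rm in}+U_{\rm out}$, splitting the sum according to whether $i\in S$. Then $\mathbb E|U_{\rm in}|^2=1$ and $\mathbb E\langle W,U_{\rm in}\rangle=\rho$. The vector $U_{\rm out}$ is independent of $W$, so
$$\mathbb E\xi_0=\rho,\qquad\mathbb E\langle W,U_{\rm out}\rangle^2\le\lambda n/s=1/\alpha .$$
Expanding the fourth moment gives $\mathbb E|W|^4\le\mathbb E|\Psi|^4/s+3\le7/\alpha$. By Hölder's inequality,
$$\|\xi_0\|_{L^{4/3}}\le(7/\alpha)^{1/4}+\alpha^{-1/2}\le3/\sqrt\alpha .$$
Consequently, clipping either $\xi_0$ or $\xi_*$ at level $K$ changes its mean by at most $5\alpha^{-2/3}K^{-1/3}$.

**Step 4: $\xi$ is close to $\xi_0$.** The vector $G-U$ may depend on $W$, so we need a uniform bound. Take $b=\lfloor n/s\rfloor$ disjoint uniformly random blocks of $s$ indices. Let $W_1,\dots,W_b$ be the corresponding versions of $W$. They are independent, and each $(W_t,U,G)$ has the law of $(W,U,G)$. Let
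$$\Gamma=\sup_{|v|\le1}\sum_{t=1}^b|\langle W_t,v\rangle| .$$
Apply symmetrization and contraction [19], with independent signs $\sigma_t$:
$$\mathbb E\Gamma\le b\sqrt\lambda+2\,\mathbb E\Big|\sum_t\sigma_tW_t\Big|\le\sqrt{b/\alpha}+2\sqrt b .$$
Deleting block $t$ changes $\Gamma$ by at most $|W_t|$. The Efron–Stein inequality [19] therefore gives $\operatorname{Var}\Gamma\le b$, and so $\mathbb E\Gamma^2\le10b/\alpha$. Since $n/s\le2b$,
$$\mathbb E|\xi-\xi_0|=\frac{\sqrt{n/s}}{b}\,\mathbb E\sum_t|\langle W_t,G-U\rangle|\le\sqrt{2/b}\ \mathbb E\big[\Gamma\,|G-U|\big]\le\frac{5\eta}{\sqrt\alpha}.$$

**Step 5: conclusion.** The amplifier fools the verifier, so $\mathbb E[\xi]_K\le\mathbb E[\xi_*]_K+2K\epsilon$. Combining this with Steps 2–4 gives
$$\rho\le10\alpha^{-2/3}K^{-1/3}+5\eta/\sqrt\alpha+2K\epsilon .$$
First choose $K$ and $M$ large in terms of $\alpha$ and $L$. Then take any sufficiently small $\tau$, and finally take $\epsilon$ small. The right side is then at most $\alpha$. ∎

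*Proof of Theorem 1(a).* Apply Lemma 3 with $\alpha=\gamma^3/16$, and let $\mathcal F$ be the set of all $(\tau,L)$-directions at $Q$. We may assume $\mathcal F$ is nonempty.

Let $\mathcal K$ be the set of pairs $(a,R)$, where $a$ is a function and $R$ is an operator on $L^2(Q)$, such that
$$0\le a\le1,\qquad\mathbb E_Qa\le\alpha/s,\qquad\|R\|_{HS}^2\le\alpha n/s .$$
This is a closed, bounded, convex subset of a Hilbert space, so it is weakly compact. For each $\phi$, the loss
$$\ell_\phi(a,R)=\|(1-a)\phi-R\phi\|^2$$
is convex and norm-continuous on $\mathcal K$, and hence weakly lower semicontinuous.

Given a finitely supported distribution on $\mathcal F$, take $V$ and $A$ from Lemma 3. Set $a=\mathbf 1_A$, and let $R\phi$ be the projection of $\phi\mathbf 1_{A^c}$ onto $V$. This pair lies in $\mathcal K$ and has average loss at most $\alpha$. The average loss is linear in the distribution, so the minimax theorem [20] applies. It gives a single pair $(a,R)\in\mathcal K$ with $\ell_\phi(a,R)\le\alpha$ for every $\phi\in\mathcal F$.

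Now let $A=\{a>1/2\}$ and $R'=\mathbf 1_{A^c}(1-a)^{-1}R$. Then
$$Q(A)\le2\alpha/s,\qquad\|R'\|^2_{HS}\le4\alpha n/s,\qquad\|\phi\mathbf 1_{A^c}-R'\phi\|\le2\sqrt\alpha .$$
Let $V$ be spanned by the left singular vectors of $R'$ with singular value above $\gamma/2$. Its dimension is at most $16\alpha n/(\gamma^2s)=\gamma n/s$. Every $\phi\in\mathcal F$ satisfies $\operatorname{dist}(\phi\mathbf 1_{A^c},V)\le2\sqrt\alpha+\gamma/2\le\gamma$. ∎

The last assertion of Theorem 1 follows from parts (a) and (b) with $L=1$, because $\mathbb E\phi^4\le\|\phi\|_\infty^2$. In applications we use flatness through the bound
$$\operatorname{dist}(\phi,V)\le\gamma+\|\phi\mathbf 1_A\|.\tag{3}$$

### 3.3 Lower Bound for Convex Classes

We use the following theorem of Le Cam and Birgé [21, 22].

**Fact 3.** Let $D\ge1$. Suppose that for all $Q\in\mathcal C$ and $r\ge r_0$, any subset of $\{P\in\mathcal C:H(P,Q)\le r\}$ with pairwise Hellinger distances above $r/2$ has at most $e^D$ elements. Then some estimator based on $n$ samples has squared Hellinger risk at most $C_0(r_0^2+D/n)$, where $C_0$ is an absolute constant.

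*Proof of Theorem 2.* Set $L=B^2/\delta$. Choose $\gamma$ so that
$$\gamma+\sqrt{L\gamma}\le\frac1{8B},\qquad\gamma\log(18B)\le\delta .$$
Take $\tau\le\min(\tau_0,\sqrt\delta)$, and take $\epsilon$ from Theorem 1(a).

Fix $Q\in\mathcal C$, with its subspace $V$ and event $A$. Write $h_P=dP/dQ-1$. Suppose that $H^2(P,Q)\ge\delta/s$. Then $\|h_P\|^2\ge\delta/s$, so $\phi=h_P/\|h_P\|$ satisfies $\|\phi\|_\infty^2\le Ls\le Ln$. Moreover, $(1+\tau\phi/\sqrt n)Q$ is a mixture of $Q$ and $P$, so it lies in $\mathcal C$. Hence $\phi$ is a direction, and (3) gives
$$\operatorname{dist}(h_P,V)\le\|h_P\|/(8B).\tag{4}$$

If $\gamma n/s<1$, then $V=\{0\}$ and (4) is impossible. In that case the constant estimator $Q$ has risk at most $\delta/s$. So assume $\gamma n/s\ge1$.

Take $r\ge r_0=4\sqrt{\delta/s}$ and a separated set as in Fact 3. At most one of its elements is within $r/4$ of $Q$, and all the others satisfy (4). The bound on likelihood ratios gives
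$$\frac2{\sqrt B}H(P,P')\le\|h_P-h_{P'}\|\le2\sqrt B\,H(P,P').$$
So the projections of the remaining $h_P$ onto $V$ lie in a ball of radius $2\sqrt Br$, and are $r/(2\sqrt B)$-separated. By a volume bound, the set has at most
$$1+(1+8B)^{\dim V}\le(18B)^{\gamma n/s}$$
elements. Fact 3 now gives risk at most $17C_0\delta/s$. Rescaling $\delta$ finishes the proof. ∎

## 4 Proofs: Gaussians and Their Mixtures

Throughout this section, $Q=N(0,I)$.

### 4.1 Upper Bound

We prove the first part of Theorem 3, and may assume $\gamma\le1/4$. Let $\Pi$ project onto a subspace of dimension $k\le\gamma n/s$ that comes within $\gamma/\sqrt n$ of every point of $\Theta$. Run Algorithm 1 with $T=\Pi\bar X$, where $\bar X$ is the sample mean.

The output has law $N(\Pi\theta,I)^n$, so the fidelity term is at most $\gamma/2$. If $k=0$, the leak term vanishes. Otherwise $s/n\le\gamma$, and
$$I(X_S;T)=-\tfrac k2\log(1-s/n)\le ks/n\le\gamma .$$
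By (1) and Pinsker's inequality, the error is at most $2\sqrt\gamma$. ∎

### 4.2 Lower Bound

For $\mu\ne0$, let
$$\ell_\mu(x)=e^{\langle\mu,x\rangle-\|\mu\|^2/2},\qquad\phi_\mu=\frac{\ell_\mu-1}{\sqrt{e^{\|\mu\|^2}-1}} .$$
This is a mean-zero unit vector. Writing $z=e^{\|\mu\|^2}$, the moments of the lognormal distribution give
$$\mathbb E_Q\phi_\mu^4=z^4+2z^3+3z^2-3\le6z^4.\tag{5}$$

We now prove the converse in Theorem 3. Choose $\gamma_1\le\gamma/2$ with $\sqrt2\,(\gamma_1+(96\gamma_1)^{1/4})\le1/2$. Apply Theorem 1(a) with $\gamma_1$, with $L=96$, and with a small $\tau$ to be specified. Let $V$ and $A$ be the resulting subspace and event.

Define $t>0$ by $e^{t^2}=1+\tau^2/n$, so that $\tau/\sqrt{2n}\le t\le\tau/\sqrt n$. Let $v$ be a unit vector with $tv\in\Theta$. By (5), $\phi_{tv}$ is a direction with fourth moment at most $96$. By (3) and Cauchy–Schwarz,
$$\operatorname{dist}(\phi_{tv},V)\le\gamma_1+(96\gamma_1)^{1/4}.$$

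Now project onto the linear functions, which we identify with $\mathbb R^d$. This sends $\phi_{tv}$ to $(t\sqrt n/\tau)v$, and sends $V$ to a subspace $V'$ of dimension at most $\gamma_1n/s$. Hence
$$\operatorname{dist}(v,V')\le1/2\quad\text{for every unit vector }v\text{ with }tv\in\Theta.\tag{6}$$

**Case 1: $\Theta$ is solid.** Let $\Pi'$ project onto $V'$, and let $J=\{j:\Pi'_{jj}>1/2\}$. Then $|J|\le2\dim V'\le\gamma n/s$.

Suppose some $\theta\in\Theta$ has $\|\theta_{J^c}\|\ge t$. Normalize $\theta_{J^c}$ and give its coordinates independent random signs. The resulting unit vector $v$ has $tv\in\Theta$, and
$$\mathbb E\|\Pi'v\|^2=\sum_{j\notin J}v_j^2\,\Pi'_{jj}\le1/2 .$$
But (6) requires $\|\Pi'v\|^2\ge3/4$. So every point of $\Theta$ is within $t$ of $\mathbb R^J$, and it suffices to take $\tau\le\gamma$.

**Case 2: $\Theta$ has type-2 constant at most $\kappa$.** By (6), every point of $\Theta\cap V'^\perp$ has length at most $t$. So the inclusion of $(V'^\perp,\|\cdot\|_\Theta)$ into $\ell_2^d$ has norm at most $t$.

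Maurey's theorem [23] states that an operator from a subspace of a type-2 space into a Hilbert space extends to the whole space. Its norm grows by a factor of at most $C\kappa$, where $C$ is absolute. Let $R$ be such an extension of the inclusion. Then $I-R$ vanishes on $V'^\perp$, so its rank is at most $\dim V'$. Every $\theta\in\Theta$ is within $\|R\theta\|\le C\kappa t$ of the range of $I-R$. It suffices to take $\tau\le\gamma/(C\kappa)$. ∎

### 4.3 Lower Bound for Mixtures

*Proof of Theorem 5.* Let $\lambda=1+\frac14\log n$, so that $1\le\lambda\le\sqrt d$. Let $\mu$ be uniform on $\{\pm\sqrt{\lambda/d}\}^d$. The distribution $(1+\tau\phi_\mu/\sqrt n)Q$ is the member of $\mathcal M_d$ with weight $w=\tau/\sqrt{n(e^\lambda-1)}\le1$. By (5), each $\phi_\mu$ is therefore a $(\tau,6e^4)$-direction.

By Theorem 1(a), it suffices to show that these functions are not $\gamma$-flat for a small absolute constant $\gamma$. Suppose they are, with witnesses $V$ and $A$. Let $\mu'$ be an independent copy of $\mu$. Then $\rho=\langle\mu,\mu'\rangle/\lambda$ is an average of $d$ independent signs.

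*The event $A$ contributes little.* We have $\phi_\mu^2\le2\ell_{2\mu}+1$, and
$$\big\|\mathbb E_\mu\ell_{2\mu}\big\|^2=\mathbb Ee^{4\lambda\rho}\le e^{8\lambda^2/d}\le e^8 .$$
By Cauchy–Schwarz, $\mathbb E_\mu\|\phi_\mu\mathbf 1_A\|^2\le2e^4\sqrt\gamma+\gamma$. So (3) gives
$$\mathbb E_\mu\operatorname{dist}^2(\phi_\mu,V)=O(\sqrt\gamma).\tag{7}$$

*The subspace $V$ misses a constant fraction.* Let $j=\lceil\lambda/2\rceil$, and let $\Pi$ project onto the Hermite polynomials of degree at least $j$. The Hermite expansion of $\ell_\mu$ gives
$$\langle\Pi\phi_\mu,\Pi\phi_{\mu'}\rangle=\frac1{e^\lambda-1}\sum_{i\ge j}\frac{(\lambda\rho)^i}{i!}.$$
Taking $\mu'=\mu$ and applying the Paley–Zygmund inequality,
$$\|\Pi\phi_\mu\|^2\ge\Pr[\mathrm{Poisson}(\lambda)\ge\lambda/2]\ge1/8 .$$
In general the inner product has absolute value at most $|\rho|^j$. Since $2j\le3\sqrt d$, for large $d$ the operator $\Sigma=\mathbb E[\Pi\phi_\mu\otimes\Pi\phi_\mu]$ satisfies
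$$\|\Sigma\|_{HS}\le(\mathbb E\rho^{2j})^{1/2}\le(2j/d)^{j/2}\le e^{-8j}\le e^{-4}/n .$$
The space $\Pi V$ has dimension at most $n$. So the projection of $\Pi\phi_\mu$ onto it has expected squared norm at most $\sqrt n\,\|\Sigma\|_{HS}<1/16$. Therefore
$$\mathbb E_\mu\operatorname{dist}^2(\phi_\mu,V)\ge\mathbb E_\mu\operatorname{dist}^2(\Pi\phi_\mu,\Pi V)\ge1/16 .$$
This contradicts (7) when $\gamma$ is small. ∎

## 5 Proofs: Smooth Densities

### 5.1 Upper Bound

We first analyze Algorithm 1 on exponential families.

**Lemma 4.** *Let $\psi$ be a bounded map into $\mathbb R^k$, and let $P_\theta\propto e^{\langle\theta,\psi\rangle}Q$. With the summary $T=\sum_i\psi(X_i)+Z$, where $Z\sim N(0,I)$, the fidelity term at $P_\theta$ is at most $\|\theta\|/2$.*

*Proof.* Suppose the noise were drawn from $N(\theta,I)$. The density of $(X,T)$ relative to the reference law would then be proportional to
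$$\exp\Big\langle\theta,\sum_i\psi(X_i)\Big\rangle\cdot\exp\Big\langle\theta,\,T-\sum_i\psi(X_i)\Big\rangle=e^{\langle\theta,T\rangle}.$$
This depends only on $T$. So the conditional law of $X$ given $T$ would be the one the algorithm samples from, and the output would have law exactly $P_\theta^n$. Changing the noise back costs $D_{TV}(N(\theta,I),N(0,I))\le\|\theta\|/2$. ∎

The upper bound in Theorem 4 uses only linear approximation, so we prove it more generally.

**Proposition 1.** *Suppose that every $P\in\mathcal C$ has a log-density $f=\log(dP/dQ)$ with $\|f\|_\infty\le B$. Suppose also that, for some $a>0$ and each $j\ge0$, a space $V_j$ of bounded functions with $\dim V_j\le B2^j$ approximates every such $f$ uniformly to within $B2^{-aj}$. Then, for every $\zeta\in(0,1)$,*
$$\mathrm{err}_{\mathcal C}(n,n,s)\le C\zeta+C\sqrt{\frac sn\Big(\frac n{\zeta^2}\Big)^{1/(2a)}},$$
*where $C$ depends only on $a$ and $B$.*

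*Proof.* Let $J$ be the least integer with $2^{-aJ}\le\zeta/\sqrt n$. Let $f_j\in V_j$ be the approximations to $f$, and set $f_{-1}=0$ and $V_{-1}=\{0\}$.

The distribution $P'\propto e^{f_J}Q$ satisfies $H^2(P,P')\le C\zeta^2/n$. Replacing $P$ by $P'$, in both the input and the target, therefore costs at most $C\zeta$.

Let $e_j$ be a vector of functions forming an orthonormal basis of $V_j+V_{j-1}$. Then $f_j-f_{j-1}=\langle c_j,e_j\rangle$ with $\|c_j\|\le C2^{-aj}$. Put
$$w_j=2^{-aj}(J-j+1)/\zeta,\qquad\psi=(w_je_j)_{0\le j\le J},\qquad\theta=(c_j/w_j)_{0\le j\le J}.$$
The map $\psi$ does not depend on $P$. We have $P'=P_\theta$, and
$$\|\theta\|^2\le C\zeta^2\sum_{i\ge1}i^{-2}.$$
By Lemma 4, the fidelity term is at most $C\zeta$.

For the leak term, note that $dP'/dQ\le C$ and $nw_j^2\le4^{a(J-j)}(J-j+1)^2$. By (2),
$$I(X;T)\le C\sum_{j=0}^J2^j\log(1+Cnw_j^2)\le C\sum_{j=0}^J2^j(J-j+1)\le C2^J\le C(n/\zeta^2)^{1/(2a)}.$$
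Lemma 1 and (1) complete the proof. ∎

For $\mathcal H_{\beta,d}$, take $Q$ uniform. Let $V_j$ consist of the piecewise polynomials of degree less than $\beta$ on a grid of $\lceil2^{j/d}\rceil^d$ cubes. By Taylor's theorem, Proposition 1 applies with $a=\beta/d$. If $s_n=o(n^{1-d/(2\beta)})$, letting $\zeta\to0$ slowly shows that the error tends to zero.

### 5.2 Lower Bound

Suppose that $s\ge c\,n^{1-d/(2\beta)}$ for some fixed $c>0$. We show that the error is at least a positive constant depending only on $c$, $\beta$ and $d$.

Let $Q$ be uniform, and divide $[0,1]^d$ into $k=J^d$ cubes, where $J=\lceil n^{1/(2\beta)}\rceil$. Then $k\ge cn/s$. Fix a smooth function $u$, compactly supported in $(0,1)^d$, with $\int u=0$ and $\int u^2=1$. For a vector of signs $\sigma$, define
$$\phi_\sigma(x)=\sum_{z\in\{0,\dots,J-1\}^d}\sigma_z\,u(Jx-z).$$
This is a mean-zero unit vector with $\|\phi_\sigma\|_\infty\le C$ and $\|\phi_\sigma\|_{C^\beta}\le CJ^\beta\le C'\sqrt n$.

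The Hölder norm is submultiplicative up to a constant. So for small $\tau$, the power series of the logarithm gives $\|\log(1+\tau\phi_\sigma/\sqrt n)\|_{C^\beta}\le1$. Every $\phi_\sigma$ is therefore a $(\tau,C^2)$-direction at $Q$.

Suppose these functions were $\gamma$-flat, with subspace $V$. By (3), each would be within $\gamma+C\sqrt\gamma$ of $V$. On the other hand, $\phi_\sigma$ is $k^{-1/2}$ times a signed sum of $k$ orthonormal functions. For uniformly random $\sigma$, this gives
$$\mathbb E\operatorname{dist}^2(\phi_\sigma,V)\ge1-\frac{\dim V}{k}\ge1-\frac\gamma c .$$
For small $\gamma$ the two bounds are incompatible. Theorem 1(a) now bounds the error away from zero, which completes the proof of Theorem 4. ∎
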